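# On Approximate Value Iteration When Only the Optimal Value Function Is Representable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual guarantees of approximate dynamic programming charge for the error made at every iteration. Keeping that error small requires a function space that is nearly closed under the Bellman operator. We assume only that the space contains a function within $\epsilon$ of the optimal action-value function, together with a classical coverage condition on the data. The known algorithm for this setting compares all pairs of functions in the space. We give a variation of Value Iteration that needs only polynomially many calls to a supervised learning routine, uses fewer samples, and has a loss arbitrarily close to $\frac{4}{(1-\gamma)^2}\epsilon$. From batch data the order $(1-\gamma)^{-2}$ cannot be improved, even by non-stationary policies. With rollouts, a second variation attains the optimal constant $\frac{2}{1-\gamma}$. For linear spaces we obtain a polynomial-time algorithm, with no oracle, when both optimal value functions are representable. If only the action-value function is, no statistical query algorithm is polynomial.

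## 1 Introduction

Approximate Value Iteration attacks a large $\gamma$-discounted Markov Decision Process (MDP) through a sequence of regressions in a function space $\mathcal Q$:
$$\text{Approximate Value Iteration (AVI):}\qquad q_{k+1}\ \gets\ Tq_k+\epsilon_{k+1}.$$
Here $T$ is the Bellman optimality operator and $\epsilon_{k+1}$ is the regression error. The classical analysis multiplies these errors by a factor of order $(1-\gamma)^{-2}$ [3]. Scherrer and Lesner [22] lowered the factor to order $(1-\gamma)^{-1}$ with non-stationary policies, and Weisz et al. [26] later did so with stationary ones.

Such bounds are useful only if *all* the $\epsilon_k$ are small. For AVI this is ensured by assuming that $\mathcal Q$ is nearly closed under $T$, a property called *Bellman completeness* [17, 5]. Completeness can be destroyed by enlarging $\mathcal Q$. The natural assumption, as in supervised learning, is that the space approximates the one function we want, the optimal action-value function $q_*$:
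$$\min_{f\in\mathcal Q}\|f-q_*\|_\infty\le\epsilon. \tag{1}$$
Under (1) alone, least-squares AVI can diverge, even with two states and $\epsilon=0$ [23]. Xie and Jiang [27] showed that the problem is nevertheless statistically solvable. In their result, $C$ is a coverage coefficient and $V_{\max}$ bounds the values; both are defined in Section 2, as is the loss.

**Theorem 1** ([27, Theorem 2]). *Under (1) and Assumption 1, for finite state spaces, a tournament between all pairs of elements of $\mathcal Q$ returns with probability $1-\delta$ a policy of loss at most*
$$\frac{4+8\sqrt C}{(1-\gamma)^2}\,\epsilon+\xi V_{\max},\qquad\text{using}\qquad \tilde O\!\left(\frac{C^2\ln(|\mathcal Q|/\delta)}{\xi^4(1-\gamma)^8}\right)\ \text{transitions.}$$

The tournament makes $|\mathcal Q|^2$ comparisons, which is exponential in the number of parameters, and its authors point out this limitation. To our knowledge, the more tractable methods proposed since then need something extra, such as a model of density ratios [28, 24] or a simulator with resets [15].

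Our main result is that *dynamic programming reduces to supervised learning under the assumptions of Theorem 1*. Only the regression step of AVI has to change.

Section 3 shows that the factor $(1-\gamma)^{-2}$ of Theorem 1 is unavoidable from batch data. Section 4 gives our variation of AVI. It replaces the tournament by $\tilde O(C/(1-\gamma)^3)$ supervised learning problems, replaces $\xi^{-4}$ by $\xi^{-2}$, and removes the factor $\sqrt C$ in front of $\epsilon$. Section 5 shows that rollouts bring the loss down to $\frac{2}{1-\gamma}\epsilon$. This is the improvement of [22], now with $\epsilon$ measured only at $q_*$. Section 6 studies when linear spaces allow a polynomial running time with no oracle.

## 2 Background

The MDP has a possibly infinite state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\nu$. We write $x=(s,a)$. Rewards may be random; they lie in $[0,R_{\max}]$ and have mean $r(x)$. Let $V_{\max}=R_{\max}/(1-\gamma)$.

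For a function $q$ of $x$, let $v_q(s)=\max_aq(s,a)$ and $Tq=r+\gamma Pv_q$. The fixed point of $T$ is $q_*$, and $v_*=v_{q_*}$. Policies are Markov, but may be randomized and non-stationary. The *loss* of a policy $\pi$ with value $v_\pi$ is
$$L(\pi)=\mathbb E_\nu[v_*-v_\pi]=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[v_*(s_t)-q_*(s_t,a_t)\big]. \tag{2}$$

*Batch data* are independent transitions $(x,r,s')$ with $x\sim\mu$. Let $\mu_S$ be the state marginal of $\mu$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. We use the coverage condition of [27], which goes back to Munos [16].

**Assumption 1.** *We have $\nu\le C_S\mu_S$, and for all $(s,a)$, $P(\cdot|s,a)\le C_S\mu_S$ and $\mu(a|s)\ge1/C_A$. We write $C=C_SC_A$.*

If one only asks $\mu$ to cover the distributions reached from $\nu$, the number of samples must grow with the number of states [8].

It is convenient to measure errors by the seminorm
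$$\|h\|_C=\sup\Big\{\mathbb E_{s\sim\rho}\max_a|h(s,a)|\ :\ \rho\text{ a distribution with }\rho\le C_S\mu_S\Big\}.$$
We have $\|h\|_C\le\|h\|_\infty$, and Jensen's inequality gives $\|h\|_C\le\sqrt C\|h\|_\mu$. Every $P(\cdot|x)$ is allowed in the supremum, so
$$\|Tq-q_*\|_\infty\le\gamma\|q-q_*\|_C\qquad\text{and}\qquad Tq\ge q_*-\|(q_*-q)_+\|_C. \tag{3}$$
The law of each $s_t$ is allowed too. Hence (2) gives, for $\pi$ greedy with respect to $q$,
$$L(\pi)\le\frac{2}{1-\gamma}\|q-q_*\|_C. \tag{4}$$

As in [27], $\mathcal Q$ is a finite but very large set of functions with values in $[0,V_{\max}]$. We access it through empirical risk minimization: given points $x_i$ and scalar losses $\ell_i$, an *oracle call* returns an $f\in\mathcal Q$ minimizing $\sum_i\ell_i(f(x_i))$. Our losses are squared errors composed with a clipping. They are not convex, a point taken up in Section 6. The algorithms are given $\epsilon$, $C_S$ and $C_A$; upper bounds suffice.

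## 3 Tightness of the horizon dependence in Theorem 1

In view of [22], one may hope that a non-stationary policy would save a factor $\frac1{1-\gamma}$ in Theorem 1. From batch data it cannot.

**Theorem 2.** *Fix $\gamma$, $\epsilon>0$ and $N$, and let $H=\lceil\frac1{1-\gamma}\rceil$. For any algorithm that uses $N$ batch transitions, there is a problem satisfying (1) with $|\mathcal Q|=2$, and Assumption 1 with $C=6(H+1)$, on which the returned policy has*
$$\mathbb E\,L(\pi)\ge\frac{\gamma}{5(1-\gamma)^2}\,\epsilon.$$

*Proof.* There are two actions, an initial state $s_0$, and two sets of states $U_1,U_2$. Each $U_i$ consists of $10N^2$ blocks of $H+1$ states. In each block one state, chosen uniformly and independently, is *special*. A uniform index $i_*\in\{1,2\}$ is also drawn. Let
$$R=\frac{\epsilon}{1-\gamma},\qquad R_i=R\,\mathbf 1\{i=i_*\},\qquad v_0=\frac{\gamma R}{1-\gamma^2}.$$
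Actions matter only in $s_0$, and the dynamics are as follows.

- In $s_0$, action $i$ gives reward $0$ and leads to the special state of a uniform block of $U_i$.
- A special state of $U_i$ gives reward $R_i$ and leads to $s_0$.
- Any other state of $U_i$ gives, with probability $1/H$, reward $R-R_i$ and leads to $s_0$. Otherwise it gives reward $(1-\gamma)\gamma v_0$ and leads to the special state of a uniform block of $U_i$.

The distribution $\mu$ gives mass $1/3$ to each of $\{s_0\}$, $U_1$ and $U_2$, and is uniform inside them and over actions. Assumption 1 holds with $C_S=3(H+1)$ and $C_A=2$.

We have $v_*(s_0)=v_0$, and the special states of $U_i$ have value $R_i+\gamma v_0$. The value of the other states of $U_i$ differs from this by
$$\tfrac1H(R-2R_i)-\big(1-\tfrac1H\big)(1-\gamma)R_i,$$
which is at most $2\epsilon$ in absolute value. Let $f_{i_*}$ equal $q_*$ in $s_0$, and the midpoint of the two values on each $U_i$. This function does not depend on which states are special, and $\mathcal Q=\{f_1,f_2\}$ satisfies (1).

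Draw in advance the $2N$ block indices that the data may use. They are distinct with probability at least $4/5$. Condition on distinct indices, and average over the positions of the special states. Every observed state of $U_1\cup U_2$ is then uniform in its block. A transition from $U_i$ goes to $s_0$ with reward $R$ with probability $\frac1{H+1}$, goes to $s_0$ with reward $0$ with the same probability, and otherwise stays in $U_i$. Thus the data, and hence the returned policy, are conditionally independent of $i_*$.

Every policy is in $s_0$ at all even times, and each wrong choice there costs $\gamma R$. Its loss, averaged over $i_*$, is therefore $\frac{\gamma R}{2(1-\gamma^2)}\ge\frac{\gamma\epsilon}{4(1-\gamma)^2}$. Multiplying by $4/5$ gives the claim. ∎

## 4 A variation of AVI that does not need completeness

By (3), if $\|q_k-q_*\|_C\le e_k$, the target $Tq_k$ lies in a tube of radius $\gamma e_k$ around $q_*$. The target may be far too complicated to learn. But we do not need to learn it: *any* function in the same tube preserves the contraction. The center of the tube is unknown, yet it is close to an element of $\mathcal Q$. So if the current function leaves the tube, clipping it to a tube around some $f\in\mathcal Q$ reduces its squared error, and this can be seen in the data.

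We use the following regression procedure. It draws samples $(x,Y)$ with $Y\in[0,B]$. It is given a function $h$, an accuracy $\alpha$, a confidence $\delta$, and a finite set $\mathcal M$ of *moves*. A move maps $[0,B]$-valued functions to $[0,B]$-valued functions.

> **Fit.** For $j=1,2,\dots$:
>
> 1. Draw $n_j=\lceil10B^2\alpha^{-2}\ln(2j(j+1)|\mathcal M|/\delta)\rceil$ fresh samples.
> 2. Find the move $M\in\mathcal M$ for which $Mh$ has the least mean squared error on them.
> 3. If $Mh$ improves on $h$ by less than $3\alpha^2$, return $h$. Otherwise set $h\gets\frac12(h+Mh)$.

Fix a tolerance $\eta>0$ and a number of iterations $K$. Define
$$\lambda=\frac{1+\gamma}2,\qquad e_k=\lambda^kV_{\max}+\frac{2\epsilon+\eta}{1-\gamma},\qquad \eta_k=\eta+\frac{1-\gamma}2\lambda^kV_{\max},$$
so that $e_{k+1}=\gamma e_k+2\epsilon+\eta_k$.

> **Clipped AVI.** Start from $q_0=0$. Obtain $q_{k+1}$ by running Fit from $h=q_k$ on batch data, with labels $Y=r+\gamma v_{q_k}(s')$, range $B=V_{\max}$, accuracy $\alpha_k=\eta_k/(5\sqrt C)$, confidence $\delta/K$, and the moves
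> $$M_fh=\min\{\max\{h,\ f-t_k\},\ f+t_k\},\qquad f\in\mathcal Q,\qquad t_k=\gamma e_k+\epsilon.$$

The function $M_fh$ lies between $h$ and $f$, so its values are in $[0,V_{\max}]$. Step 2 of Fit is one oracle call. The iterates are not in $\mathcal Q$. They are stored as the list of accepted moves and evaluated in time linear in its length.

**Theorem 3.** *Suppose that Assumption 1 holds and that some $f_*\in\mathcal Q$ satisfies*
$$\big\|(|f_*-q_*|-\epsilon)_+\big\|_\mu\le\frac{\eta}{5\sqrt C}. \tag{5}$$
*With probability at least $1-\delta$, any policy $\pi$ greedy with respect to $q_K$ satisfies*
$$L(\pi)\le\frac{2(2\epsilon+\eta)}{(1-\gamma)^2}+\frac{2\lambda^KV_{\max}}{1-\gamma},$$
*and each iteration makes at most $1+400\,C(1+\epsilon/\eta)^2/(1-\gamma)^2$ oracle calls. Each call uses $\tilde O\big(CV_{\max}^2\eta^{-2}\ln(|\mathcal Q|/\delta)\big)$ transitions.*

Condition (5) follows from (1). With $\epsilon=0$, it also covers spaces that approximate $q_*$ only in $L_2(\mu)$.

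To compare with Theorem 1, take $\eta=\epsilon+\frac14\xi(1-\gamma)^2V_{\max}$ and $K=\lceil\frac2{1-\gamma}\ln\frac4{\xi(1-\gamma)}\rceil$. The loss is then at most $\frac{6}{(1-\gamma)^2}\epsilon+\xi V_{\max}$, and the total cost is
$$\tilde O\!\left(\frac{C}{(1-\gamma)^3}\right)\ \text{oracle calls}\qquad\text{and}\qquad\tilde O\!\left(\frac{C^2\ln(|\mathcal Q|/\delta)}{\xi^2(1-\gamma)^7}\right)\ \text{transitions.}$$

The proof rests on a lemma which says that Fit stops quickly, at a function that no move improves much.

**Lemma 1.** *Let $y(x)=\mathbb E[Y|x]$, and let $\|\cdot\|$ be the $L_2$ norm for the law of $x$. With probability at least $1-\delta$, Fit started from $h_0$ stops within $1+\|h_0-y\|^2/\alpha^2$ rounds, and its output $h$ satisfies, for all $M\in\mathcal M$,*
$$\|h-y\|^2-\|Mh-y\|^2\le4\alpha^2+\tfrac14\|Mh-h\|^2. \tag{6}$$

*Proof of Lemma 1.* Condition on the past at round $j$. Fix a move $M$ and let $g=Mh-h$. The variable
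$$Z=(h(x)-Y)^2-(Mh(x)-Y)^2$$
has mean $I=\|h-y\|^2-\|Mh-y\|^2$. It satisfies $|Z|\le B^2$ and $\mathbb EZ^2\le4B^2\|g\|^2$. Let $\hat I$ be its empirical mean and $\Lambda=\ln(2j(j+1)|\mathcal M|/\delta)$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
$$|\hat I-I|\le\sqrt{\frac{8B^2\|g\|^2\Lambda}{n_j}}+\frac{4B^2\Lambda}{3n_j}\le\tfrac14\|g\|^2+\frac{10B^2\Lambda}{n_j}\le\tfrac14\|g\|^2+\alpha^2.$$
By a union bound, this holds for all rounds and moves with probability at least $1-\delta$.

When Fit stops, every move has $\hat I<3\alpha^2$, which gives (6). When a move is accepted, we have $I\ge2\alpha^2-\frac14\|g\|^2$, and the half step gains
$$\|h-y\|^2-\|h+\tfrac12g-y\|^2=\tfrac12I+\tfrac14\|g\|^2\ge\alpha^2.$$
This can happen at most $\|h_0-y\|^2/\alpha^2$ times. ∎

We now apply (6) to the move indexed by $f_*$.

*Proof of Theorem 3.* Assume that Lemma 1 holds at all $K$ iterations. We show by induction that
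$$\max\{\|q_k-q_*\|_C,\ \|q_k-q_*\|_\mu\}\le e_k. \tag{7}$$
This holds for $k=0$ because $e_0\ge V_{\max}$.

Assume (7). Let $y=Tq_k$ and $b=(|f_*-q_*|-\epsilon)_+$, so that $\|b\|_\mu\le\alpha_k$. By (3) we have $|y-q_*|\le\gamma e_k$, and so $|y-f_*|\le t_k+b$ everywhere.

Let $h=q_{k+1}$ and $g=M_{f_*}h-h$. Where $g>0$, we have $h+g=f_*-t_k\le y+b$. Where $g<0$, we have $h+g=f_*+t_k\ge y-b$. In all cases,
$$(h-y)^2-(h+g-y)^2=g^2+2g(y-h-g)\ge g^2-2|g|b.$$
Integrating, and using (6) and the Cauchy–Schwarz inequality, we get
$$\tfrac34\|g\|_\mu^2-2\alpha_k\|g\|_\mu\le4\alpha_k^2,\qquad\text{hence}\qquad\|g\|_\mu\le4\alpha_k.$$
Since $|h+g-f_*|\le t_k$ and $|f_*-q_*|\le\epsilon+b$, we have pointwise
$$|q_{k+1}-q_*|\le\gamma e_k+2\epsilon+|g|+b.$$
Both norms of $q_{k+1}-q_*$ are therefore at most $\gamma e_k+2\epsilon+5\sqrt C\alpha_k=e_{k+1}$. This proves (7), and the bound on the loss follows from (4).

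It remains to count the calls. We have $\|q_k-y\|_\mu\le2e_k$, so by Lemma 1 iteration $k$ makes at most $1+100\,Ce_k^2/\eta_k^2$ of them. Since $(1-\gamma)e_k\le2\eta_k+2\epsilon$ and $\eta_k\ge\eta$, this is within the stated bound. The number of transitions per call follows from the definition of $n_j$. ∎

## 5 A variation with a loss linear in the horizon

The obstacle in Theorem 2 is that the learner never sees what its own policy does. Suppose now that, besides drawing batch data, it may run policies from $\nu$. It can then sample transitions from the discounted occupancy
$$d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big((s_t,a_t)\in\cdot\big),$$
each at the price of a rollout of expected length $\frac1{1-\gamma}$. No reset to other states is needed.

The next algorithm keeps its iterates essentially above $q_*$. It lowers them until their average Bellman residual along the greedy policy is small. We may assume $\epsilon,\eta\le V_{\max}$. Let $\zeta=\eta/7$ and $\beta=\zeta/(2V_{\max})$.

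> **Optimistic clipped AVI.** Start from $q_0=V_{\max}$. At iteration $k$, let $\pi_k$ be greedy with respect to $q_k$.
>
> 1. Estimate $\mathbb E_{d_{\pi_k}}[q_k-Tq_k]$ within $\zeta$ by averaging $q_k(x)-r-\gamma v_{q_k}(s')$. If the estimate is at most $2\epsilon+5\zeta$, return $\pi_k$.
> 2. Run Fit from $h=q_k$ with $x\sim\mu_k=(1-\beta)d_{\pi_k}+\beta\mu$, labels $Y=r+\gamma v_{q_k}(s')+2\epsilon+\zeta$, range $B=4V_{\max}$ and accuracy $\alpha=\zeta^2/(5CV_{\max})$. The moves are $h\mapsto\max\{h,f+\epsilon\}$ for $f\in\mathcal Q$, and $h\mapsto(h-\zeta)_+$.
> 3. With $h$ the output of Fit, set $q_{k+1}=\min\{q_k,h\}$.

Let $K=CV_{\max}/\zeta$. Each estimate and each run of Fit uses confidence $\delta/(2K+2)$.

**Theorem 4.** *Under (1) and Assumption 1, with probability at least $1-\delta$, this algorithm returns a stationary policy with*
$$L(\pi)\le\frac{2\epsilon+\eta}{1-\gamma}.$$
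*It makes $O(C^3(V_{\max}/\eta)^5)$ oracle calls and draws $\tilde O(C^5(V_{\max}/\eta)^9\ln(|\mathcal Q|/\delta))$ samples.*

The constant $\frac2{1-\gamma}$ is optimal. To see this, let successive states be independent and uniform on a large set. In each state, let one action chosen at random pay $2\epsilon$ and the others pay $0$. Then $q_*$ is within $\epsilon$ of a constant. A learner with a fixed budget sees a vanishing fraction of the states as their number grows, so its expected loss tends to $(1-\frac1{|\mathcal A|})\frac{2\epsilon}{1-\gamma}$.

The key point of the proof is that an iteration makes progress while losing almost no optimism.

**Lemma 2.** *Suppose that $\|(q_*-q_k)_+\|_C\le\zeta$, that the algorithm does not stop at iteration $k$, and that the estimate and Fit succeed. Then*
$$\|(q_*-q_{k+1})_+\|_\mu^2\le\|(q_*-q_k)_+\|_\mu^2+\frac{\zeta^2}{CK}\qquad\text{and}\qquad\mathbb E_\mu[q_k-q_{k+1}]\ge\frac\zeta C.$$

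*Proof of Lemma 2.* The regression function is $y=Tq_k+2\epsilon+\zeta$. By (3), $y\ge q_*+2\epsilon\ge f_*+\epsilon$, where $f_*$ attains the minimum in (1).

The move indexed by $f_*$ adds $g=(f_*+\epsilon-h)_+$ to $h$. It does not overshoot $y$, so it reduces the squared error by at least $g^2$ pointwise. By (6), $\|g\|_{\mu_k}^2\le\frac{16}3\alpha^2$. Since $\mu_k\ge\beta\mu$,
$$\|g\|_\mu^2\le\frac{16\alpha^2}{3\beta}\le\frac{\zeta^2}{CK}.$$
As $(q_*-h)_+\le g$, the first claim follows.

The last move subtracts $u=\min\{h,\zeta\}$ from $h$. It reduces the squared error by
$$2u(h-y)-u^2\ge2\zeta(h-y)-\zeta^2,$$
because $u<\zeta$ implies $h<\zeta\le y$. By (6), $2\zeta\,\mathbb E_{\mu_k}[h-y]\le\frac54\zeta^2+4\alpha^2\le2\zeta^2$. Hence
$$\mathbb E_{\mu_k}[h-Tq_k]\le2\epsilon+2\zeta.$$
The algorithm did not stop, and $|q_k-Tq_k|\le V_{\max}$, so
$$\mathbb E_{\mu_k}[q_k-Tq_k]\ge2\epsilon+4\zeta-2\beta V_{\max}=2\epsilon+3\zeta.$$
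Subtracting gives $\mathbb E_{\mu_k}[q_k-h]\ge\zeta$. Since $q_k-q_{k+1}=(q_k-h)_+$ and $\mu_k\le C\mu$, the second claim follows. ∎

*Proof of Theorem 4.* Assume that all estimates and runs of Fit succeed. We claim that every iteration $k$ that is reached satisfies $k\le K$ and $\|(q_*-q_k)_+\|_\mu^2\le k\zeta^2/(CK)$. This holds for $k=0$. If it holds for $k$, then $\|(q_*-q_k)_+\|_C\le\zeta$ and Lemma 2 applies. Its first claim gives the bound on the norm at $k+1$. Its second gives $0\le\mathbb E_\mu q_{k+1}\le V_{\max}-(k+1)\zeta/C$, so $k+1\le K$.

The algorithm therefore stops at some $k\le K$. Since $\pi_k$ is greedy, telescoping along its trajectory gives
$$\mathbb E_\nu[v_{q_k}-v_{\pi_k}]=\frac{\mathbb E_{d_{\pi_k}}[q_k-Tq_k]}{1-\gamma}\le\frac{2\epsilon+6\zeta}{1-\gamma}.$$
Moreover $\mathbb E_\nu[v_*-v_{q_k}]\le\|(q_*-q_k)_+\|_C\le\zeta$. Adding the two bounds gives the result on the loss.

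By Lemma 1 there are at most $K(1+B^2/\alpha^2)$ oracle calls, each on $\tilde O(B^2\alpha^{-2}\ln(|\mathcal Q|/\delta))$ samples. By Hoeffding's inequality, the estimates of step 1 cost less. ∎

## 6 Linear function spaces

Because our losses are not convex, the oracle need not be tractable even for a linear space. This section works with batch data and no oracle. We take $R_{\max}=1$ and consider known features $\phi(x),\psi(s)\in\mathbb R^d$ of Euclidean norm at most $1$.

**When $q_*$ and $v_*$ are both linear.** Suppose that some vectors $\theta,\vartheta$ of norm at most $W$, with $W\ge1$, satisfy
$$\|\phi^\top\theta-q_*\|_\infty\le\epsilon\qquad\text{and}\qquad\|\psi^\top\vartheta-v_*\|_\infty\le\epsilon. \tag{8}$$
Without a coverage assumption, learning in this model cannot be done in polynomial time unless NP $=$ RP, even for $\epsilon=0$ [12].

We learn a predictor $u(x)=(\tilde r(x),\tilde\psi(x))$ of the outcome $o=(r,\psi(s'))$, constrained to be compatible with Assumption 1. Let
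$$\Delta=\Big\{p\in\mathbb R^n:0\le p_j\le C_S/n,\ \textstyle\sum_jp_j=1\Big\}.$$

> **Linear algorithm.**
>
> 1. Draw two independent samples $(\hat s_j)$ and $(\bar s_j)$ of $n$ states from $\mu_S$. Let $\hat Z=\{\sum_jp_j\psi(\hat s_j):p\in\Delta\}$, and define $\bar Z$ likewise. Let $\Pi$ be the Euclidean projection onto $[0,1]\times\hat Z$.
> 2. Start from $u_1=\Pi(0)$. For $t=1,\dots,n$, draw a fresh transition $(x_t,o_t)$, write $z_t(x)=(u_t(x),\phi(x))$, and set
> $$u_{t+1}(x)=\Pi\Big(u_t(x)+n^{-1/2}\,\langle z_t(x),z_t(x_t)\rangle\,\big(o_t-u_t(x_t)\big)\Big).$$
> 3. Let $u=(\tilde r,\tilde\psi)$ be uniform among $u_1,\dots,u_n$. For each $x$, let $p(x)\in\Delta$ represent the point of $\bar Z$ closest to $\tilde\psi(x)$. Return a policy greedy with respect to the solution of
> $$\tilde q(x)=\tilde r(x)+\gamma\textstyle\sum_jp_j(x)\,v_{\tilde q}(\bar s_j).$$

The last equation is determined by an MDP with $n$ states, which we solve to accuracy $1/n$ by Value Iteration. Each projection only needs to return a point of the set within $1/n$ of the exact one. This takes $O(n^2)$ Frank–Wolfe steps, each of which is a sort. So the policy can be computed, and then evaluated at any state, in time polynomial in $n$, $d$, $|\mathcal A|$ and $\frac1{1-\gamma}$.

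**Theorem 5.** *Under (8) and Assumption 1, the linear algorithm uses $3n$ transitions and returns a policy with*
$$\mathbb E\,L(\pi)\le\frac{8\sqrt C\,\epsilon+O(WCn^{-1/8})}{(1-\gamma)^2}.$$

The predictor $u$ may be far from $\bar o(x)=\mathbb E[o|x]$. The proof shows that it is accurate in the one unknown direction that matters.

*Proof.* Let $Z=\{\mathbb E_\rho\psi:\rho\le C_S\mu_S\}$, where $\rho$ ranges over distributions. Then $\bar o(x)\in[0,1]\times Z$. By the variational formula for tail averages [19], the support function of $Z$ at a unit vector $e$ is
$$\min_{|c|\le1}\Big\{c+C_S\,\mathbb E_{\mu_S}(\psi^\top e-c)_+\Big\}.$$
The same formula holds for $\hat Z$ and $\bar Z$ with empirical means. By symmetrization and contraction [14], the largest deviation of these means over $(e,c)$ has expectation at most $8/\sqrt n$. The Hausdorff distances from $Z$ to $\hat Z$ and to $\bar Z$ thus have expectation at most $8C_S/\sqrt n$.

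*The errors of $u$ are nearly uncorrelated with $(u,\phi)$.* Define
$$G_t=\mathbb E_\mu[(\bar o-u_t)z_t^\top],\qquad\Phi_t=\mathbb E_\mu\|u_t-\Pi\bar o\|^2,$$
and let $\hat\kappa$ be the Hausdorff distance from $Z$ to $\hat Z$. The projection is nonexpansive, all vectors have norm $O(1)$, and $\|\Pi\bar o-\bar o\|\le\hat\kappa$. Expanding the square and averaging over $(x_t,o_t)$ gives
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t-2n^{-1/2}\|G_t\|_F^2+O(n^{-1/2}\hat\kappa+n^{-1}).$$
Summing over $t$, the matrix $G$ of the selected predictor satisfies $\mathbb E\|G\|_F^2=O(C_S/\sqrt n)$.

*Hence $u$ is accurate in the direction $w=(1,\gamma\vartheta)$.* Let $D=(u-\bar o)^\top w$. By (8), $|\bar o^\top w-q_*|\le\epsilon$. So $D$ is within $2\epsilon$ of $u^\top w-\phi^\top\theta$, which is a linear function of $z=(u,\phi)$. It follows that
$$\|D\|_\mu^2\le\mathbb E_\mu\big[D\;z^\top(w,-\theta)\big]+2\epsilon\|D\|_\mu\le\sqrt6\,W^2\|G\|_F+2\epsilon\|D\|_\mu.$$
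Thus $\|D\|_\mu\le2\epsilon+2W\|G\|_F^{1/2}$, and $\mathbb E\|D\|_\mu\le2\epsilon+O(WC^{1/4}n^{-1/8})$.

*Error propagation.* Let $\kappa$ be $1/n$ plus the Hausdorff distance between $\hat Z$ and $\bar Z$. For every $x$,
$$\Big|\tilde r(x)+\gamma\textstyle\sum_jp_j(x)v_*(\bar s_j)-q_*(x)\Big|\le|D(x)|+2\epsilon+W\kappa.$$
With $E=\max_{p\in\Delta}\sum_jp_j\max_a|\tilde q-q_*|(\bar s_j,a)$, this gives
$$|\tilde q-q_*|\le|D|+2\epsilon+W\kappa+\gamma E. \tag{9}$$
Evaluating (9) at the states $\bar s_j$, we get
$$(1-\gamma)E\le\Big(\frac{C_S}n\sum_j\max_aD(\bar s_j,a)^2\Big)^{1/2}+2\epsilon+W\kappa.$$
The $\bar s_j$ are independent of $D$, so the first term has expectation at most $\sqrt C\,\mathbb E\|D\|_\mu$. Using (9) once more,
$$\mathbb E\|\tilde q-q_*\|_C\le\frac{\sqrt C\,\mathbb E\|D\|_\mu+2\epsilon+W\,\mathbb E\kappa}{1-\gamma}\le\frac{4\sqrt C\epsilon+O(WCn^{-1/8})}{1-\gamma}.$$
The error $1/n$ in computing $\tilde q$ is absorbed in the last term, and (4) concludes. ∎

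**When only $q_*$ is linear.** The second feature map cannot simply be dropped. A *statistical query* algorithm [13] accesses the data only by asking for means of $[-1,1]$-valued functions of $(x,r,s')$. It must succeed whenever the answers are correct within a tolerance $\tau$. This covers methods built from empirical moments or averaged gradients.

**Theorem 6.** *Let $\gamma=0.9$. For every exponent $c$ there are constants $|\mathcal A|$ and $C$ such that the following holds for arbitrarily large $d$. There is a family of MDPs with common $\phi$, $\mu$ and $\nu$, satisfying Assumption 1 and $q_*=\phi^\top\theta$ with $\|\theta\|=O(\sqrt d)$. Any statistical query algorithm that makes $Q$ queries and has expected loss at most $1/3$ on the whole family must have $Q/\tau^2\ge d^{\,c}$.*

*Proof.* Let $m\ge100$. For $z\in\{\pm1\}^m$, write $z_I=\prod_{j\in I}z_j$. The indicator of the all-ones vector is $A(z)=2^{-m}\sum_Iz_I$. We use two approximations of it.

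- Let $A'$ keep only the terms with $|I|>m/3$. By Hoeffding's inequality, $|A'-A|\le e^{-m/18}\le0.01$.
- A polynomial of degree $O(\sqrt m)$ approximates $A$ within $1/3$ [18]. Composing it with a fixed univariate polynomial gives $p$ of degree $O(\sqrt m)$ with $|p-A|\le0.01$.

Let $p_+$ and $p_-$ be the maxima of $p$ over the vectors whose coordinates have product $+1$ and $-1$ respectively. Then $p_+-p_-\in[0.98,1.02]$.

*The MDPs.* They are indexed by $\omega\in\{\pm1\}^{m\times n}$. A state is $s=(i_1,\dots,i_m,\sigma)\in[n]^m\times\{\pm1\}$, and we write $b(s)=\sigma\prod_j\omega_{j,i_j}$. An action is a choice of signs $a_1,\dots,a_{m-1}$, completed by $a_m=\sigma a_1\cdots a_{m-1}$. Let $z_j=a_j\omega_{j,i_j}$. As the action varies, $z$ ranges over all vectors with product $b(s)$.

The reward is Bernoulli with mean $\frac14+\frac12A'(z)$. Independently of it, the next state has uniform indices, and its sign is drawn so that $b(s')=1$ with probability
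$$w(z)=0.1+\frac{p(z)-\frac12A'(z)}{\gamma(p_+-p_-)}\in[0,1].$$
With $\mu$ and $\nu$ uniform, Assumption 1 holds with $C_S=2$ and $C_A=2^{m-1}$. Substitution in the Bellman equation shows that
$$q_*=p(z)+\frac{\frac14+\gamma p_-+0.1\gamma(p_+-p_-)}{1-\gamma}.$$
This is linear in the vector of monomials of $\omega$ of degree $O(\sqrt m)$, and its coefficients are known functions of $x$ with Euclidean norm $O(1)$. After rescaling we get the required features, with $d\le(mn+1)^{O(\sqrt m)}$.

*The queries.* Relative to the uniform law $U$ on triples $(x,r,s')$, a transition has density
$$\big[1+(2r-1)(A'(z)-\tfrac12)\big]\,\big[1+(2w(z)-1)\,b(s')\big].$$
This equals $F_0=1-\frac12(2r-1)$, which does not depend on $\omega$, plus a combination of characters $\chi$. Each $\chi$ is either $z_I$ with $|I|>m/3$, or $z_Ib(s')$. The coefficients depend only on $r$, and their number and size are bounded in terms of $m$.

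Let $\omega$ be uniform and $|g|\le1$. Write $(\mathbb E_U[g\chi])^2$ as an expectation over two independent triples. Its mean over $\omega$ is at most the probability that every entry of $\omega$ appears an even number of times in the product of the two characters. This requires two or four independent uniform indices to pair up in each of at least $m/3$ rows. The probability is thus at most $(3/n)^{m/3}$.

By Markov's inequality, the answer $\mathbb E_U[gF_0]$ is therefore valid for all but a fraction $c_mn^{-m/3}/\tau^2$ of the $\omega$, where $c_m$ depends only on $m$.

Suppose that $Q/\tau^2\le n^{m/3}/(10c_m)$, and run the algorithm on these answers. Its output is independent of $\omega$, and all the answers are valid with probability at least $0.9$. At the first step, $b(s)=1$ with probability $1/2$, while $z$ is the all-ones vector with probability $2^{-m}$. Whenever the first event occurs without the second, $v_*(s)-q_*(s,a)\ge0.98$. By (2), some $\omega$ has expected loss at least $0.98\,(0.5-2^{-m}-0.1)>1/3$.

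Finally, $n^{m/3}/(10c_m)\ge d^{\,c}$ if $m$ is large in terms of $c$, and $n$ is large in terms of $m$. ∎

## 7 Discussion, conclusion and future work

Under Assumption 1, Value Iteration does not need Bellman completeness. An approximation of $q_*$ and a supervised learning routine are enough. The approximation error is amplified by a factor of order $(1-\gamma)^{-2}$ from batch data and by $\frac2{1-\gamma}$ with rollouts, and neither factor can be improved in general. For linear spaces, representing both $q_*$ and $v_*$ gives polynomial time, while representing $q_*$ alone does not within the statistical query model.

The closest earlier work is that of Xie and Jiang [27], whose setting we adopted. Gordon [10] and Tsitsiklis and Van Roy [23] stabilized AVI by restricting it to regressions that are nonexpansive in max-norm. Section 4 can be read as obtaining that property, towards $q_*$ only, for an arbitrary space. Amortila et al. [1] used a min-max regression to remove the coverage factor from the approximation term, under approximate completeness. For state aggregation, the gap between fixed and on-policy sampling was found by Van Roy [25], and losses linear in the horizon were obtained in [6, 20]. Theorem 4 extends this to general spaces.

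Several tools are borrowed. The potential argument of Lemma 1 is that of multicalibration [11], and its half step follows Audibert's star estimator [2]. Leaving the hypothesis class to improve an approximation factor appears in density estimation [4]. Testing a predictor against its own output, as in Theorem 5, is the idea of calibrated multiaccuracy [9], and planning on random states goes back to Rust [21]. The hidden special states of Theorem 2 follow [8], and the proof of Theorem 6 follows the analysis of planted satisfiability [7].

The results have limitations. Theorems 3 and 4 are reductions to a non-convex learning problem. They need upper bounds on $\epsilon$ and $C$, whereas the tournament of [27] does not need $\epsilon$. Like the policies of [22], their output stores many elements of the space. The exponents in Theorems 4 and 5 are large, and we do not claim that any of our sample sizes is optimal. Finally, the number of actions in Theorem 6 grows with the exponent $c$. We leave open whether a linear $q_*$ alone allows polynomial time when there are two actions.
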